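# The Energy Price of Assigning the State Transition Matrix by Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed linear map from the initial state to the terminal state of a linear time-varying (LTV) system can be produced in open loop or by memoryless linear state feedback. We compare the least control energies of the two, for systems with at least two states that are controllable on five consecutive subintervals of the horizon. The energy ratio is bounded over all maps of positive determinant and all positive definite initial covariances if and only if there is no planar projection in which the input, with the drift removed, acts along a line that turns monotonically through at most a half-turn. When such a projection exists, the worst ratio grows at least as the square root of an anisotropy parameter of the initial covariance and at most linearly in it. Both rates occur. For a controllable single-input time-invariant system, the ratio is unbounded on short horizons. It is bounded on long horizons exactly when the eigenvalues of the state matrix, counted with multiplicity, have distinct imaginary parts.

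## I. Introduction

Let a plant with state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^m$ obey the LTV dynamics
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad 0\le t\le T. \tag{1}$$
A feedback law $u(t)=K(t)x(t)$ gives $x(t)=\Phi(t,0)x(0)$, where
$$\dot\Phi(t,0)=[A(t)+B(t)K(t)]\Phi(t,0),\qquad \Phi(0,0)=I_n. \tag{2}$$
The matrix $\Phi(t,0)$ never leaves $\mathrm{GL}^+(n,\mathbb R)$, the set of matrices with positive determinant. An open-loop control $u(t)=L(t)x(0)$ has no such restriction, since it may bring two trajectories together and separate them again. Thus, feedback may need more energy than open-loop control to produce the same map $x(T)=\Phi_{\rm f}x(0)$.

Earlier work on (2) has mainly asked which matrices $\Phi_{\rm f}$ can be reached. Brockett [1] raised this question for time-invariant systems. Abdelgalil and Georgiou [2] showed that a controllable pair $(A,B)$ reaches all of $\mathrm{GL}^+(n,\mathbb R)$ in any positive time, using Ballantine's factorization into five positive definite matrices [3]. Liu, Zhang, and Tsiotras [4] proved the same conclusion for LTV systems that are controllable on five consecutive subintervals.

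The constructions in [4] treat two objects quite differently. A reachable state covariance is attained with one solution of a Riccati differential equation (RDE), and for that task the minimum-energy control is known to have feedback form [5]. A state transition matrix is attained by joining five such solutions. An example in [2, Sec. 2.1] shows that the minimum-energy control for this second task need not have feedback form. Neither [2] nor [4] estimates the resulting loss.

The loss can be arbitrarily large. Take a double integrator whose initial position and velocity are uncorrelated, with variances $1$ and $\varepsilon^2$, and require $x(1)=x(0)$. Open-loop control needs energy $12\varepsilon^2$, while every linear state feedback needs at least $192$ (Section VIII). This suggests two questions. For which systems does feedback stay within a constant factor of open-loop control? For the other systems, how fast does the factor grow?

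To our knowledge, an answer is available only for $A=0$ and $B=I_n$. In that case the two energies are proportional to the squares of the inner and Euclidean distances on $\mathrm{GL}^+(n,\mathbb R)$. Katz, Katz, Kerner, and Liokumovich [6] proved that these distances are equivalent, and Kerner, Pedersen, and Ruas [7] gave an elementary proof and several extensions. We borrow from [6], [7] the idea of traveling through singular matrices and then pushing the path off them. Their paths may move in any direction at any time. The trajectories of (1) cannot, and the example above shows that the equivalence can then fail.

This paper makes three *contributions*, all for $n\ge2$ and under the hypothesis of [4, Theorem 1]. First, we bound the feedback energy by the open-loop energy and a single eigenvalue of the normalized initial covariance. The constant is explicit and depends only on a ratio of Gramians. Second, we give a necessary and sufficient condition for the energy ratio to be bounded, and we separate the unbounded case into two growth regimes. Third, we show that a controllable time-invariant system has a critical horizon for boundedness. For a single input, we determine from the spectrum of $A$ when this horizon is finite.

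Section II formulates the problems, and Section III states the results. Section IV collects properties of minimum-energy arcs. Sections V–VII prove the three theorems, Section VIII gives examples, and Section IX concludes. Four auxiliary lemmas are proved in the Appendix.

## II. Problem Formulation

Throughout, $n\ge2$, and all coefficient matrices, gains, and controls are bounded and measurable in time. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Let $\Phi_A$ be the state transition matrix of $A(t)$, and let
$$H(t,s)\triangleq\int_s^t\Phi_A(s,\tau)B(\tau)B(\tau)^{\mathsf T}\Phi_A(s,\tau)^{\mathsf T}\,d\tau$$
be the controllability Gramian. We write $H\triangleq H(T,0)$ and suppose that $H\succ0$.

Let $x(0)$ have zero mean and covariance $\Sigma_0\succ0$. Under feedback, the state covariance is $\Sigma(t)=\Phi(t,0)\Sigma_0\Phi(t,0)^{\mathsf T}$. For $\Phi_{\rm f}\in\mathrm{GL}^+(n,\mathbb R)$, the *feedback energy* is
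$$J_{\rm fb}\triangleq\inf\Big\{\int_0^T\operatorname{tr}\big(K\Sigma K^{\mathsf T}\big)\,dt\;:\;\Phi(T,0)=\Phi_{\rm f}\Big\}.$$
The integral equals $\mathbb E\int_0^T\|u\|^2dt$. If $u(t)$ may instead depend on $x(0)$, the least energy that achieves $x(T)=\Phi_{\rm f}x(0)$ is the *open-loop energy*
$$J_{\rm ol}\triangleq\operatorname{tr}\big(D^{\mathsf T}H^{-1}D\,\Sigma_0\big),\qquad D\triangleq\Phi_A(0,T)\Phi_{\rm f}-I_n .$$
Clearly, $J_{\rm ol}\le J_{\rm fb}$.

Let $0<\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $H^{-1}\Sigma_0$, counted with multiplicity. For $\rho\ge1$, define the *price of feedback*
$$\Gamma(\rho)\triangleq\sup\big\{J_{\rm fb}/J_{\rm ol}\;:\;\Sigma_0\succ0,\ \lambda_2\le\rho\lambda_1,\ \Phi_{\rm f}\in\mathrm{GL}^+(n,\mathbb R),\ D\ne0\big\}.$$
The function $\Gamma$ is nondecreasing. It is bounded exactly when one constant bounds $J_{\rm fb}/J_{\rm ol}$ for all $\Sigma_0$ and $\Phi_{\rm f}$.

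**Problem 1.** Characterize the pairs $(A(t),B(t))$ for which $\Gamma$ is bounded.

**Problem 2.** When $\Gamma$ is unbounded, estimate its growth as $\rho\to\infty$.

## III. Main Results

We use the hypothesis under which [4, Theorem 1] establishes that every $\Phi_{\rm f}$ is reachable.

**Assumption 1.** There is a partition $0=t_0<t_1<\dots<t_5=T$ with $H(t_i,t_{i-1})\succ0$ for $i=1,\dots,5$.

Every controllable time-invariant pair satisfies this assumption. Fix such a partition, and let $\beta$ be the largest number for which
$$\Phi_A(0,t_{i-1})H(t_i,t_{i-1})\Phi_A(0,t_{i-1})^{\mathsf T}\succeq\beta H,\qquad i=1,\dots,5.$$
The five matrices on the left sum to $H$, so $0<\beta\le1/5$.

**Theorem 1.** *Under Assumption 1, for all $\Sigma_0\succ0$ and $\Phi_{\rm f}\in\mathrm{GL}^+(n,\mathbb R)$,*
$$J_{\rm fb}\le 5\beta^{-2}\,(J_{\rm ol}+\lambda_2). \tag{3}$$
*Moreover, $\Gamma(\rho)\le5\beta^{-2}(1+\rho)$.*

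Whether a bound without the term $\lambda_2$ exists depends on the following object.

**Definition 1.** A *monotone annihilator* on $[0,T]$ is a triple $(\xi,\eta,\theta)$, where $\xi,\eta\in\mathbb R^n$ are linearly independent, $\theta:[0,T]\to[0,\pi]$ is nondecreasing, and
$$\big(\xi\cos\theta(t)+\eta\sin\theta(t)\big)^{\mathsf T}\Phi_A(0,t)B(t)=0\quad\text{for almost all }t. \tag{4}$$
It is *short* if $\theta(T)-\theta(0)<\pi$.

The function $\theta$ may have jumps. Condition (4) says that the range of the $2\times m$ matrix $[\xi,\eta]^{\mathsf T}\Phi_A(0,t)B(t)$ lies in a line that turns in one sense through at most a half-turn.

**Theorem 2.** *Let Assumption 1 hold.*

*i) If there is no monotone annihilator, then $\Gamma$ is bounded.*

*ii) If there is a monotone annihilator but no short one, then $\Gamma(\rho)\ge\sqrt\rho/500$ for all $\rho\ge1$, and $\Gamma(\rho)/\rho\to0$ as $\rho\to\infty$.*

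*iii) If there is a short monotone annihilator, then there is $c>0$ such that $c\rho\le\Gamma(\rho)\le10\beta^{-2}\rho$ for all $\rho\ge1$.*

Thus, an unbounded price cannot grow more slowly than $\sqrt\rho$. Section VIII gives a system whose price has exactly this order.

**Theorem 3.** *Let $(A,B)$ be constant and controllable. There is $T_*\in[0,\infty]$ such that $\Gamma$ is bounded if and only if $T>T_*$. For $0<T<T_*$, case iii) of Theorem 2 holds. Furthermore:*

*i) $T_*>0$ if and only if some $C\in\mathbb R^{2\times n}$ of rank two satisfies $\operatorname{rank}Ce^{At}B\le1$ for all $t$. In particular, $T_*>0$ when $m=1$. When $m\ge2$, we have $T_*=0$ on an open dense set of pairs $(A,B)$.*

*ii) If $m=1$, then $T_*<\infty$ if and only if the $n$ eigenvalues of $A$, listed with multiplicity, have pairwise distinct imaginary parts.*

## IV. Minimum-Energy Arcs and the RDE

We first remove the drift and normalize the Gramian. Let
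$$F(t)\triangleq H^{-\frac12}\Phi_A(0,t)B(t),\qquad X(t)\triangleq H^{-\frac12}\Phi_A(0,t)\Phi(t,0)\Sigma_0^{\frac12},$$
and let $U(t)\triangleq K(t)\Phi(t,0)\Sigma_0^{1/2}$. Then
$$\dot X=F(t)U,\qquad X(0)=X_0,\qquad X(T)=X_{\rm f}, \tag{5}$$
where $X_0=H^{-1/2}\Sigma_0^{1/2}$ and $X_{\rm f}=H^{-1/2}\Phi_A(0,T)\Phi_{\rm f}\Sigma_0^{1/2}$. The energy is $\int_0^T\|U\|^2dt$.

A trajectory of (5) comes from a gain $K$ exactly when $X(t)$ is invertible for all $t$. We call such a trajectory *admissible*. Hence $J_{\rm fb}$ is the infimum of the energy over admissible trajectories, $J_{\rm ol}=\|X_{\rm f}-X_0\|^2$, and $\lambda_1,\lambda_2$ are the two smallest eigenvalues of $X_0^{\mathsf T}X_0$.

These quantities do not change when $X_0$ and $X_{\rm f}$ are multiplied on the right by a common rotation. Up to such a rotation, every pair in $\mathrm{GL}^+(n,\mathbb R)$ arises from some $(\Sigma_0,\Phi_{\rm f})$. We therefore regard $(X_0,X_{\rm f})$ as the data. After multiplying $\xi$ and $\eta$ by $H^{1/2}$, we may also read (4) with $F(t)$ in place of $\Phi_A(0,t)B(t)$.

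Let $W(t,s)\triangleq\int_s^tFF^{\mathsf T}d\tau$, so that $W(T,0)=I_n$. Since $W(t,s)\preceq I_n$, every trajectory satisfies
$$\|X(t)-X(s)\|^2\le\int_s^t\|U\|^2d\tau. \tag{6}$$
Suppose that $W(b,a)\succ0$. For matrices $P,Q$ of equal size with $n$ rows, the *minimum-energy arc* from $P$ to $Q$ on $[a,b]$ is
$$t\mapsto P+W(t,a)W(b,a)^{-1}(Q-P). \tag{7}$$
Its energy is $\operatorname{tr}\big((Q-P)^{\mathsf T}W(b,a)^{-1}(Q-P)\big)$.

**Proposition 1.** *The infimum $J_{\rm fb}$ is attained if and only if the RDE*
$$\dot\Pi=-A^{\mathsf T}\Pi-\Pi A+\Pi BB^{\mathsf T}\Pi,\qquad\Pi(0)=-H^{-1}D,$$
*has a solution on $[0,T]$. In that case $J_{\rm fb}=J_{\rm ol}$. This happens whenever $\|X_{\rm f}-X_0\|<\max\{\sigma_{\min}(X_0),\sigma_{\min}(X_{\rm f})\}$.*

*Proof.* Among the controls that meet the boundary conditions in (5), those with admissible trajectories form a relatively open set in $L^\infty$. The energy is strictly convex. Hence the infimum is attained exactly when the minimum-energy arc is admissible.

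This arc equals $H^{-1/2}[I_n-H(t,0)\Pi(0)]\Sigma_0^{1/2}$. Invertibility of the bracket on $[0,T]$ is the classical criterion for solvability of the RDE; see [4, Sec. IV and Appendix]. The last statement follows from (6). ∎

Call a square matrix *accretive* if its symmetric part is positive definite. The next lemma restates the controllable case of [4, Proposition 3].

**Lemma 1.** *Let $W(b,a)\succ0$ and $P,Q\in\mathbb R^{n\times n}$. If $P^{\mathsf T}W(b,a)^{-1}Q$ is accretive, then the arc (7) is admissible.*

We will apply it to matrices of the form
$$\begin{bmatrix}N_1+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon N_2+O(\varepsilon^2)\end{bmatrix},\qquad N_1,N_2\ \text{accretive}. \tag{8}$$
Taking a Schur complement of the symmetric part shows that (8) is accretive for all small $\varepsilon>0$.

With one column fewer, loss of rank can be avoided by a perturbation.

**Lemma 2.** *Let $W(b,a)\succ0$. There is a proper subspace $\mathcal N\subset\mathbb R^n$ with the following property. Suppose that $Z_a\in\mathbb R^{n\times(n-1)}$ has full column rank and that the normal to its range is not in $\mathcal N$. Then, for an open dense set of matrices $Z_b$, the minimum-energy arc from $Z_a$ to $Z_b$ has full column rank on $[a,b]$.*

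By time reversal, the lemma also holds with the two endpoints exchanged, for a possibly different subspace.

**Remark 1.** Lemma 2 shows that the price is caused by the absence of memory. Fix $c\in\mathbb R^n$ with $H^{1/2}c\notin\mathcal N$, and apply the lemma on $[0,T]$ to the initial states in $c^\perp$. For an open dense set of targets $\Phi_{\rm f}$, the optimal open-loop trajectories from these states never meet. Then $x(t)$ and the single stored number $c^{\mathsf T}x(0)$ determine $x(0)$ linearly, and a controller that uses both attains $J_{\rm ol}$.

## V. Upper Bound on the Feedback Energy

In this section, we prove Theorem 1. The construction makes one column of $X$ very small, so that the other $n-1$ columns can move almost freely. On the middle subinterval, a second column takes over this role.

*Proof of Theorem 1.* Let $d\triangleq\|X_{\rm f}-X_0\|$ and $s\triangleq\sqrt{\lambda_2}$. By Proposition 1, we may assume that $\sigma_{\min}(X_{\rm f})\le d$. Put $W_i\triangleq W(t_i,t_{i-1})$, so that $\beta I_n\preceq W_i\preceq I_n$, and let
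$$S_0\triangleq X_0^{\mathsf T}W_1^{-1}X_0,\qquad S_{\rm f}\triangleq X_{\rm f}^{\mathsf T}W_5^{-1}X_{\rm f}.$$
For orthonormal vectors $v,w$, define
$$P\triangleq X_0\Big(I_n-\frac{vv^{\mathsf T}S_0}{v^{\mathsf T}S_0v}\Big),\qquad Q\triangleq X_{\rm f}\Big(I_n-\frac{ww^{\mathsf T}S_{\rm f}}{w^{\mathsf T}S_{\rm f}w}\Big),\qquad R\triangleq X_{\rm f}(I_n-vv^{\mathsf T}-ww^{\mathsf T}).$$
We claim that
$$J_{\rm fb}\le\frac{\|S_0v\|^2}{v^{\mathsf T}S_0v}+\frac{\|S_{\rm f}w\|^2}{w^{\mathsf T}S_{\rm f}w}+\frac{\|P-R\|^2+\|Q-R\|^2}{\beta}. \tag{9}$$
The first two terms are the energies of the minimum-energy arcs from $X_0$ to $P$ on $[t_0,t_1]$ and from $Q$ to $X_{\rm f}$ on $[t_4,t_5]$. Steps 1–3 prove (9) by approximating the singular itinerary $X_0,P,R,R,Q,X_{\rm f}$.

*Step 1: Choice of intermediate points.* The matrix $P$ has rank $n-1$, kernel spanned by $v$, and normal $W_1^{-1}X_0v$. Likewise, $Q$ has kernel spanned by $w$ and normal $W_5^{-1}X_{\rm f}w$. The right side of (9) is continuous in $(v,w)$. We may therefore assume that these normals avoid the subspaces given by Lemma 2 on $[t_1,t_2]$ and, in reversed time, on $[t_3,t_4]$. Let $\mathcal O_2$ and $\mathcal O_4$ denote the resulting open dense sets in the following coordinates.

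After a rotation on the right, and a change of sign of $v$ if needed, we have $w=e_{n-1}$ and $v=e_n$. Lemma 2 is applied to the nonzero columns of $P$ and of $Q$. Also, $R=[Y_*,0,0]$, where $Y_*$ has $n-2$ independent columns and is absent if $n=2$.

In this step and in Step 3, orthogonality refers to $\langle p,q\rangle\triangleq p^{\mathsf T}W_3^{-1}q$. Arbitrarily close to $(Y_*,0,Y_*,0)$, there is a quadruple $(Y,y,Y',z)$ such that
$$z\perp Y,\qquad z\perp y,\qquad y\perp Y', \tag{10}$$
$$Y^{\mathsf T}W_3^{-1}Y'\ \text{is accretive},\qquad\det[Y,y,z]>0,\qquad\det[Y',y,z]>0, \tag{11}$$
$$[Y,y]\in\mathcal O_2,\qquad[Y',z]\in\mathcal O_4. \tag{12}$$

To see this, start with $Y=Y'=Y_*$ and with a small, suitably oriented, orthogonal basis $y,z$ of the orthogonal complement of $Y_*$. Then (10) and (11) hold. Perturb $[Y,y]$ into $\mathcal O_2$, and restore (10) by projecting $z$ onto $[Y,y]^\perp$ and the columns of $Y'$ onto $y^\perp$. Next, perturb $[Y',z]$ into $\mathcal O_4$, and restore (10) by projecting $y$ onto $[Y',z]^\perp$ and the columns of $Y$ onto $z^\perp$. If each perturbation is small enough, it preserves the open conditions already obtained.

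*Step 2: The four outer subintervals.* On $[t_0,t_1]$, use the minimum-energy arc from $X_0$ to $P+\varepsilon X_0vv^{\mathsf T}$. We have
$$X_0^{\mathsf T}W_1^{-1}(P+\varepsilon X_0vv^{\mathsf T})=\Big(S_0-\frac{S_0vv^{\mathsf T}S_0}{v^{\mathsf T}S_0v}\Big)+\varepsilon S_0vv^{\mathsf T}.$$
The first term is positive semidefinite with kernel spanned by $v$, and $v^{\mathsf T}S_0v>0$. The sum thus has the form (8), and the arc is admissible for small $\varepsilon>0$.

On $[t_1,t_2]$, let $Z(t)$ be the minimum-energy arc from the nonzero columns of $P$ to $[Y,y]$, and let $U_Z(t)$ be its control. By (12), $Z(t)$ has full column rank. Apply the bounded feedback
$$U=U_Z(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T}X,$$
whose gain does not depend on $\varepsilon$. The first $n-1$ columns of $X$ follow $Z$, the last column is proportional to $\varepsilon$, and $X$ remains invertible.

Perform the same construction backward from $X_{\rm f}$, with $w$ in place of $v$. We obtain
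$$X(t_2)=[Y,\ y,\ \varepsilon f],\qquad X(t_3)=[Y',\ \varepsilon g,\ z],$$
where $f,g$ do not depend on $\varepsilon$ and both determinants are positive.

*Step 3: The middle subinterval.* Comparing these determinants with (11), and using (10), gives $\langle f,z\rangle>0$ and $\langle y,g\rangle>0$. Also by (10),
$$X(t_2)^{\mathsf T}W_3^{-1}X(t_3)=\begin{bmatrix}Y^{\mathsf T}W_3^{-1}Y'&O(\varepsilon)&0\\0&\varepsilon\langle y,g\rangle&0\\O(\varepsilon)&\varepsilon^2\langle f,g\rangle&\varepsilon\langle f,z\rangle\end{bmatrix}.$$
This matrix has the form (8). Hence the minimum-energy arc on $[t_2,t_3]$ is admissible for small $\varepsilon$, and the five pieces form an admissible trajectory from $X_0$ to $X_{\rm f}$.

As $\varepsilon\to0$, the energies on the first and last subintervals tend to the first two terms of (9). The limiting energy on the other three is at most
$$\beta^{-1}\Big(\|P-[Y,y,0]\|^2+\|[Y,y,0]-[Y',0,z]\|^2+\|[Y',0,z]-Q\|^2\Big).$$
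Letting $(Y,y,Y',z)\to(Y_*,0,Y_*,0)$ proves (9).

*Step 4: Choice of $v$ and $w$.* Let $w$ be a unit eigenvector for the smallest eigenvalue of $S_{\rm f}$, which is at most $d^2/\beta$. The two smallest eigenvalues of $S_0$ are at most $s^2/\beta$. Choose a unit vector $v$ in the span of two corresponding orthonormal eigenvectors, with $v^{\mathsf T}w=0$.

The first two terms of (9) are then at most $s^2/\beta$ and $d^2/\beta$. By (6), the same bounds hold for $\|P-X_0\|^2$ and $\|Q-X_{\rm f}\|^2$. In addition, $\|X_0v\|^2\le v^{\mathsf T}S_0v\le s^2/\beta$.

Now $Q=X_{\rm f}(I_n-ww^{\mathsf T})$ and $P-R=(P-Q)(I_n-vv^{\mathsf T})$. Therefore,
$$\|P-R\|\le\frac{s+(1+\sqrt\beta)d}{\sqrt\beta},\qquad\|Q-R\|=\|X_{\rm f}v\|\le\frac{s+\sqrt\beta\,d}{\sqrt\beta}.$$
Substituting in (9) and using the Cauchy–Schwarz inequality yields
$$J_{\rm fb}\le\frac{3+2\sqrt\beta+3\beta}{\beta^2}\,(s^2+d^2).$$
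Since $\beta\le1/5$, this proves (3).

Finally, let $\lambda_2\le\rho\lambda_1$. If $J_{\rm ol}<\lambda_1$, then $J_{\rm fb}=J_{\rm ol}$ by Proposition 1. Otherwise $\lambda_2\le\rho J_{\rm ol}$, and (3) gives the bound on $\Gamma$. ∎

## VI. Growth Analysis of the Price of Feedback

In this section, we prove Theorem 2. The lower bounds rest on a Wronskian identity of the kind used in Sturm's separation theorem. They do not require Assumption 1.

**Proposition 2.** *If there is a monotone annihilator, then $\Gamma(\rho)\ge\sqrt\rho/500$ for all $\rho\ge1$. If there is a short one, then $\Gamma(\rho)\ge c\rho$ for some $c>0$ and all $\rho\ge1$.*

*Proof.* The Euclidean angle from $\xi$ to $\xi\cos\theta+\eta\sin\theta$ is an increasing homeomorphism of $[0,\pi]$ as a function of $\theta$. We can thus rescale the vector in (4) and make an orthogonal change of coordinates $F\mapsto OF$, $X\mapsto OXO^{\mathsf T}$, so that
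$$\xi=e_1,\qquad\eta=e_2,\qquad\theta(0)=\alpha,\qquad\theta(T)=\pi-\alpha.$$
Here $0\le\alpha\le\pi/2$, and $\alpha>0$ if the annihilator is short.

Let $0<\varepsilon\le1/10$, $h\triangleq\varepsilon\cos\alpha+\sin\alpha$, and $\delta\triangleq\varepsilon h/4$. For $\Lambda\ge2$, take
$$X_0=\operatorname{diag}\left(\begin{bmatrix}\delta&\varepsilon\\0&1\end{bmatrix},\Lambda I_{n-2}\right),\qquad X_{\rm f}=\operatorname{diag}\left(\begin{bmatrix}\delta-\varepsilon^2&-\varepsilon\\\varepsilon&1\end{bmatrix},\Lambda I_{n-2}\right).$$
Both leading blocks have determinant $\delta$. Since $\lambda_1\lambda_2=\delta^2$ and $\lambda_2\le1+\varepsilon^2+\delta^2<1.02$, we have
$$J_{\rm ol}\le6\varepsilon^2,\qquad\lambda_2/\lambda_1\le17/(\varepsilon h)^2. \tag{13}$$

We show that $J_{\rm fb}\ge1/4$ when $\Lambda$ is large. Suppose that an admissible trajectory has energy at most $1/4$, and let $M(t)$ be its leading $2\times2$ block. By (6), $\|X(t)-X_0\|\le1/2$. The trailing block therefore has positive determinant and smallest singular value at least $\Lambda-1/2$. Its Schur complement has positive determinant, which gives
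$$\det M(t)\ge-c_0/\Lambda \tag{14}$$
for an absolute constant $c_0$. For $n=2$, (14) is immediate.

To accommodate jumps of $\theta$, define for $\alpha\le\sigma\le T+\pi-\alpha$
$$\tau(\sigma)\triangleq\inf\{t:t+\theta(t)\ge\sigma\},\qquad\vartheta(\sigma)\triangleq\sigma-\tau(\sigma).$$
Both functions are nondecreasing and Lipschitz. They trace the graph of $\theta$ with its jumps filled in, and $\vartheta(\sigma)=\theta(\tau(\sigma))$ whenever $\theta$ is continuous at $\tau(\sigma)$. Consider the Lipschitz row vector
$$q=[q_1,q_2]\triangleq[\cos\vartheta,\ \sin\vartheta]\,M(\tau).$$
We have $\tau'=0$ almost everywhere on the preimage of any null set. Hence (4) implies $[\cos\vartheta,\sin\vartheta](M\circ\tau)'=0$ almost everywhere, and so
$$q'=\vartheta'\,[-\sin\vartheta,\ \cos\vartheta]\,M(\tau),\qquad q_1q_2'-q_2q_1'=\vartheta'\det M(\tau). \tag{15}$$
The initial and terminal values of $q$ are $[\delta\cos\alpha,\ h]$ and $[\varepsilon h-\delta\cos\alpha,\ h]$.

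The second column of $M$ stays within $\varepsilon+1/2<2/\pi$ of $[0,1]^{\mathsf T}$. By (15), $|(q_2-\sin\vartheta)'|\le2\vartheta'/\pi$. While $\vartheta\le\pi/2$, it follows that
$$q_2\ge\varepsilon\cos\alpha+\sin\vartheta-\tfrac2\pi(\vartheta-\alpha)\ge\varepsilon\cos\alpha+\tfrac2\pi\alpha\ge\varepsilon.$$
Integrating backward from the terminal point gives the same bound when $\vartheta\ge\pi/2$.

By (14) and (15), the ratio $q_1/q_2$ can therefore increase by at most $\pi c_0/(\Lambda\varepsilon^2)$. Its boundary values differ by $\varepsilon-2\delta\cos\alpha/h\ge\varepsilon/2$. This is a contradiction for large $\Lambda$.

Together with (13), we have shown that
$$\Gamma\big(17/(\varepsilon h)^2\big)\ge1/(24\varepsilon^2).$$
Since $h\ge\varepsilon$, we get $\Gamma(\rho)\ge\sqrt\rho/100$ for $\rho\ge17\cdot10^4$. If $\alpha>0$, then $h\ge\sin\alpha$ gives $\Gamma(\rho)\ge\rho\sin^2\alpha/408$ for all large $\rho$. The remaining values of $\rho$ are covered by $\Gamma\ge1$. ∎

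We turn to the upper bounds. By Theorem 1, the energy ratio is large only when $n-1$ singular values of $X_0$ are much larger than $\|X_{\rm f}-X_0\|$. The constraint $\det X>0$ is then close to a half-space constraint on one column. It is known that such constraints can prevent steering on short horizons [8].

For a unit vector $\xi$, call $[a,b]$ *$\xi$-free* if $\xi^{\mathsf T}W(b,a)\xi>0$ and there is no pair of a unit vector $\eta\perp\xi$ and a nonincreasing function $\phi:[a,b]\to\mathbb R$ such that
$$(\phi(t)\xi+\eta)^{\mathsf T}F(t)=0\quad\text{for almost all }t\in[a,b]. \tag{16}$$

**Lemma 3.** *If $[a,b]$ is $\xi$-free, then $W(b,a)\succ0$. Moreover, any two points of the half-space $\{x:\xi^{\mathsf T}x>0\}$ are joined on $[a,b]$ by a trajectory of $\dot x=Fu$ that stays in this half-space.*

**Lemma 4.** *Let $\xi$ be a unit vector.*

*i) If no monotone annihilator has $\xi$ as its first vector, then there is a $\xi$-free interval $[a,b]$ with $\xi^{\mathsf T}W(a,0)\xi>0$ and $\xi^{\mathsf T}W(T,b)\xi>0$.*

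*ii) If there is no short monotone annihilator, then there is a $\xi$-free interval $[0,b]$ with $\xi^{\mathsf T}W(T,b)\xi>0$.*

For $Z\in\mathbb R^{n\times(n-1)}$ of full column rank, let $\nu(Z)$ be the unit normal to its range with $\det[Z,\nu(Z)]>0$. Then $\det[Z,x]>0$ if and only if $\nu(Z)^{\mathsf T}x>0$.

If $Z=OS$ is the polar decomposition, then $\nu(Z+E)=\nu(O+ES^{-1})$. Since $\nu$ is smooth near the compact set of orthonormal frames,
$$\|\nu(Z+E)-\nu(Z)\|=O\big(\|E\|/\sigma_{\min}(Z)\big) \tag{17}$$
as $\|E\|/\sigma_{\min}(Z)\to0$.

Consider sequences $X_0^j=[Z_0^j,x_0^j]$ and $X_{\rm f}^j=[Z_{\rm f}^j,x_{\rm f}^j]$ in $\mathrm{GL}^+(n,\mathbb R)$ such that
$$\sup_j\|Z_{\rm f}^j-Z_0^j\|<\infty,\quad\sigma_{\min}(Z_0^j)\to\infty,\quad\nu(Z_0^j)\to\xi,\quad x_0^j\to x_0,\quad x_{\rm f}^j\to x_{\rm f}. \tag{18}$$
By (17), $\nu(Z_{\rm f}^j)\to\xi$ as well. In particular, $\xi^{\mathsf T}x_0\ge0$ and $\xi^{\mathsf T}x_{\rm f}\ge0$.

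**Lemma 5.** *Let (18) hold, and let $W(b,a)\succ0$. Suppose that a trajectory $x(t)$ on $[a,b]$ joins $x_0+W(a,0)\xi$ to $x_{\rm f}+W(T,b)\xi$ and satisfies $\xi^{\mathsf T}x(t)>0$ throughout. Then, for all large $j$, there are admissible trajectories from $X_0^j$ to $X_{\rm f}^j$ with uniformly bounded energy. The same holds with $[0,T]$ replaced by a subinterval containing $[a,b]$.*

*Proof.* On $[0,a]$ and $[b,T]$, respectively, use
$$\big[Z_0^j,\ x_0^j+W(t,0)\nu(Z_0^j)\big]\qquad\text{and}\qquad\big[Z_{\rm f}^j,\ x_{\rm f}^j+W(T,t)\nu(Z_{\rm f}^j)\big].$$
These trajectories are admissible because the Gramians are positive semidefinite. Each has energy at most one.

On $[a,b]$, let $Z^j(t)$ be the minimum-energy arc from $Z_0^j$ to $Z_{\rm f}^j$. Let $x^j(t)$ be the sum of $x(t)$ and the minimum-energy arc that corrects its two boundary values. The corrections tend to zero, and all energies are bounded. By (17), $\nu(Z^j(t))^{\mathsf T}x^j(t)\to\xi^{\mathsf T}x(t)$ uniformly on $[a,b]$. Hence $[Z^j,x^j]$ is admissible for large $j$. ∎

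*Proof of Theorem 2.* Proposition 2 and Theorem 1 give iii) and the lower bound in ii).

For the other two assertions, consider any sequence of data with $J_{\rm fb}^j/J_{\rm ol}^j\to\infty$. Scale it so that $J_{\rm ol}^j=1$. Proposition 1 gives $\lambda_1^j\le1$ for large $j$, and Theorem 1 gives $\lambda_2^j\to\infty$. Rotate on the right so that $X_0^j$ has orthogonal columns, with the shortest one last. Then
$$\sigma_{\min}(Z_0^j)=\sqrt{\lambda_2^j},\qquad x_0^j=\sqrt{\lambda_1^j}\;\nu(Z_0^j), \tag{19}$$
and (18) holds along a subsequence.

Suppose that there is no monotone annihilator, and take $[a,b]$ from Lemma 4 i). Both $x_0+W(a,0)\xi$ and $x_{\rm f}+W(T,b)\xi$ lie in the open half-space. By Lemmas 3 and 5, $J_{\rm fb}^j$ is bounded along the subsequence. This contradiction proves i).

Next, suppose that there is no short monotone annihilator and that $\Gamma(\rho)/\rho\not\to0$. We can then choose the sequence so that $J_{\rm fb}^j\ge c\rho_j$ and $\lambda_2^j\le\rho_j\lambda_1^j$, where $c>0$ and $\rho_j\to\infty$. By (3),
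$$c\rho_j\le5\beta^{-2}(1+\rho_j\lambda_1^j).$$
Thus $\liminf_j\lambda_1^j>0$, and (19) gives $\xi^{\mathsf T}x_0>0$. Take $a=0$ and $b$ from Lemma 4 ii). Lemmas 3 and 5 again bound $J_{\rm fb}^j$ along the subsequence. This contradiction completes ii). ∎

## VII. Analysis of Time-Invariant Systems

*Proof of Theorem 3.* Let $T_*$ be the supremum of the horizons that admit a monotone annihilator, with $T_*=0$ if there are none. The restriction of an annihilator to a shorter horizon is again an annihilator.

As in Proposition 2, the vectors $\xi,\eta$ can be taken orthonormal. Compactness and Helly's selection theorem then give an annihilator on $[0,T_*]$ if $0<T_*<\infty$, and one on $[0,\infty)$ if $T_*=\infty$.

The function $\theta$ is strictly increasing, since the Gramian of any interval on which it is constant would be singular. Hence every horizon $T<T_*$ admits a short annihilator. The first assertions now follow from Theorem 2.

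*i)* Given an annihilator, put $C=[\xi,\eta]^{\mathsf T}$. The $2\times2$ minors of $Ce^{-At}B$ vanish almost everywhere on $[0,T]$, and hence on $\mathbb R$ by analyticity.

Conversely, let $C=[\xi,\eta]^{\mathsf T}$ satisfy the rank condition. By controllability, $\xi^{\mathsf T}e^{-At}B\ne0$ on some interval. On that interval, $(\phi(t)\xi+\eta)^{\mathsf T}e^{-At}B=0$ for an analytic function $\phi$. After a change of sign of $\eta$ if needed, $\phi$ is nonincreasing on some $[t',t'']$ with $t'<t''$. Then
$$\big(e^{-A^{\mathsf T}t'}\xi,\ e^{-A^{\mathsf T}t'}\eta,\ \operatorname{arccot}\phi(t'+\cdot)\big)$$
is an annihilator on $[0,t''-t']$, where $\operatorname{arccot}$ takes values in $(0,\pi)$.

For $m\ge2$, an open dense set of pairs has the following properties. The eigenvalues $\kappa_i$ of $A$ are distinct, and so are the sums $\kappa_i+\kappa_j$ with $i<j$. Moreover, in the spectral expansion $e^{At}B=\sum_ie^{\kappa_it}v_ib_i^{\mathsf T}$, the vectors $b_i\in\mathbb C^m$ are pairwise independent.

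For such a pair, the Cauchy–Binet formula and the independence of exponentials show that the rank condition forces $\det[Cv_i,Cv_j]=0$ for all $i<j$. The $v_i$ form a basis, so $\operatorname{rank}C\le1$. Thus $T_*=0$.

*ii)* By controllability, $\zeta\mapsto\zeta^{\mathsf T}e^{-At}B$ is an isomorphism from $\mathbb R^n$ onto the real solution space $\mathcal E$ of the scalar differential equation whose characteristic polynomial is that of $-A$.

Suppose that two of its roots, possibly equal, have the same imaginary part $\omega$. Then $\mathcal E$ contains $f=e^{at}\cos\omega t$ and $\phi f$, where $\phi(t)=t$ or $\phi(t)=e^{ct}$ with $c\ne0$. Since $\phi$ is strictly monotone on $\mathbb R$, the construction in i) works on every horizon. Hence $T_*=\infty$.

Conversely, let $T_*=\infty$, and take an annihilator on $[0,\infty)$. Let $\theta_\infty\triangleq\lim_{t\to\infty}\theta(t)$. Rotating the pair $(\xi,\eta)$ by $\theta_\infty$ in (4) gives nonzero $f,g\in\mathcal E$ such that
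$$g(t)=f(t)\tan\big(\theta_\infty-\theta(t)\big)$$
for almost all large $t$. Thus $fg\ge0$ for large $t$, and $|g|\le o(1)|f|$. Extract the leading terms,
$$f=t^je^{at}\big(\hat f(t)+o(1)\big),\qquad g=t^ke^{bt}\big(\hat g(t)+o(1)\big),$$
where $\hat f,\hat g$ are nonzero real trigonometric polynomials with arbitrary real frequencies.

If $(a,j)=(b,k)$, then $\hat g(t)\to0$, which is impossible for a nonzero almost periodic function. Hence $(a,j)\ne(b,k)$. Next, $\hat f\hat g\ge-o(1)$, so $\hat f\hat g\ge0$ by almost periodicity. This product is not identically zero, and therefore has positive mean. It follows that $\hat f$ and $\hat g$ share a frequency $\omega$.

Consequently, $t^je^{(a+i\omega)t}$ and $t^ke^{(b+i\omega)t}$ are independent solutions of the scalar equation. Two of its roots, counted with multiplicity, thus have the same imaginary part, and the same is true of the eigenvalues of $A$. ∎

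## VIII. Examples

### A. The Double Integrator

Let $\ddot y=u$, $T=1$, $\Sigma_0=\operatorname{diag}(1,\varepsilon^2)$, and $\Phi_{\rm f}=I_2$. Then
$$H^{-1}=\begin{bmatrix}12&6\\6&4\end{bmatrix},\qquad D=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\qquad J_{\rm ol}=12\varepsilon^2.$$
Under feedback, the first row $[y_1,y_2]$ of $\Phi(t,0)$ satisfies $y_1\dot y_2-y_2\dot y_1>0$. Its polar angle increases strictly, and it starts and ends at $[1,0]$. It must make a full turn, so $y_1(\tau)=0$ for some $\tau\in(0,1)$.

At both ends, $y_1=1$ and $\dot y_1=0$. The least energy under these conditions is attained by a cubic spline and equals $3\tau^{-3}(1-\tau)^{-3}\ge192$. Hence $J_{\rm fb}\ge192$ for every $\varepsilon>0$. Since $A$ has a double eigenvalue, Theorem 3 shows that the price is unbounded on every horizon.

### B. The Harmonic Oscillator

Let $\ddot y+\omega^2y=u$ with $\omega>0$. The vector $e^{-At}B$ turns strictly monotonically and completes a half-turn in time $\pi/\omega$. Thus $T_*=\pi/\omega$. Cases iii), ii), and i) of Theorem 2 occur for $T<T_*$, $T=T_*$, and $T>T_*$, respectively. Every target is reachable on every horizon, but the price is bounded only when the horizon exceeds half a period.

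### C. A System With Square-Root Growth

Let $n=2$, $T=3$, $A=0$, and $B(t)=[\cos\psi(t),\sin\psi(t)]^{\mathsf T}$, where $\psi=0$ on $[0,1]$, $\psi(t)=\pi(t-1)$ on $[1,2]$, and $\psi=\pi$ on $[2,3]$. Assumption 1 holds. On the two outer intervals, $F(t)=\pm\ell$ for a fixed vector $\ell\ne0$.

A monotone annihilator exists. For any such annihilator, the values of $\theta$ on $(1,2)$ are dense in $[0,\pi]$. It is therefore not short, and $\theta=0$ on $[0,1]$, so its first vector is orthogonal to $\ell$. We show that $\Gamma(\rho)=O(\sqrt\rho)$, which matches the lower bound in Theorem 2 ii).

Otherwise, there are data satisfying (18) and (19) with $J_{\rm ol}^j=1$ and $J_{\rm fb}^j\sqrt{\lambda_1^j/\lambda_2^j}\to\infty$. By (3), $\lambda_1^j\lambda_2^j\to\infty$. Hence (17) gives
$$\|\nu(Z_{\rm f}^j)-\nu(Z_0^j)\|=o\Big(\sqrt{\lambda_1^j}\Big). \tag{20}$$
If $\xi^{\mathsf T}\ell\ne0$, Lemma 4 i) applies, and Lemmas 3 and 5 bound $J_{\rm fb}^j$. This is a contradiction.

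Let $\xi^{\mathsf T}\ell=0$. On $[4/3,5/3]$, a control equal to a constant multiple of $F^{\mathsf T}\xi$ changes $\xi^{\mathsf T}x$ monotonically by any desired amount. It therefore steers $x_0+W(4/3,1)\xi$, inside the open half-plane, to $x_{\rm f}+W(2,5/3)\xi-r\ell$ for some $r\in\mathbb R$. The translate of this trajectory by $r\ell$ also stays in the half-plane. For each large $j$, there are two cases.

- If $r\,\nu(Z_{\rm f}^j)^{\mathsf T}\ell\le0$, then $\det[Z_{\rm f}^j,x_{\rm f}^j-r\ell]>0$. Reach this matrix on $[1,2]$ by Lemma 5, and add $r\ell$ to the last column on $[2,3]$.
- Otherwise, (19) and (20) give $\nu(Z_0^j)^{\mathsf T}(x_0^j+r\ell)>0$. Add $r\ell$ to the last column on $[0,1]$, and then reach $X_{\rm f}^j$ on $[1,2]$ by Lemma 5.

The control is zero on the unused interval. In both cases the trajectory is admissible and has bounded energy, which is again a contradiction.

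## IX. Concluding Remarks

For LTV systems with $n\ge2$ that are controllable on five consecutive subintervals, we have characterized when linear state feedback assigns every state transition matrix within a constant factor of the open-loop energy. The only obstruction is a planar projection in which the input direction turns monotonically through at most a half-turn. When it is present, the price grows at a rate between $\sqrt\rho$ and $\rho$, and both extremes occur.

Three questions remain open here. The bound in Theorem 2 i) comes from a compactness argument and is not explicit. In case ii), we have found the exact order of growth for only one system. Finally, the lower bounds need only $H\succ0$, and we do not know whether the absence of a monotone annihilator implies a bounded price without Assumption 1.

## References

[1] R. W. Brockett, "Optimal control of the Liouville equation," *AMS/IP Studies in Advanced Mathematics*, vol. 39, pp. 23–35, 2007.

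[2] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$," arXiv:2411.18766, 2024.

[3] C. S. Ballantine, "Products of positive definite matrices. III," *Journal of Algebra*, vol. 10, pp. 174–182, 1968.

[4] F. Liu, Y. Zhang, and P. Tsiotras, "Reachability analysis of the state transition and state covariance matrices for an LTV system," arXiv:2604.24691, 2026.

[5] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Transactions on Automatic Control*, vol. 62, no. 5, pp. 2137–2152, 2017.

[6] K. U. Katz, M. G. Katz, D. Kerner, and Y. Liokumovich, "Determinantal variety and normal embedding," arXiv:1602.01227, 2016.

[7] D. Kerner, H. M. Pedersen, and M. A. S. Ruas, "Lipschitz normal embeddings in the space of matrices," arXiv:1703.04520, 2017.

[8] J. Lohéac, E. Trélat, and E. Zuazua, "Minimal controllability time for finite-dimensional control systems under state constraints," *Automatica*, vol. 96, pp. 380–392, 2018.

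## Appendix

*Proof of Lemma 1.* Write $W=W(b,a)$ and $W_t=W(t,a)$. Suppose that the arc (7) annihilates a vector $c\ne0$ at time $t$, and let $z=W^{-1}(Q-P)c$. Then $Pc=-W_tz$ and $Qc=(W-W_t)z$. Since $0\preceq W_t\preceq W$,
$$c^{\mathsf T}P^{\mathsf T}W^{-1}Qc=-z^{\mathsf T}\big(W_t-W_tW^{-1}W_t\big)z\le0.$$
This contradicts accretivity. ∎

*Proof of Lemma 2.* The subspaces $\operatorname{range}W(t,a)$ increase with $t$. They take finitely many values, each on an interval of times. Let $\mathcal N$ be the orthogonal complement of the smallest nonzero value.

Write the arc as $Z(t)=Z_a+W(t,a)G$, where $G=W(b,a)^{-1}(Z_b-Z_a)$. The set of matrices $G$ for which $Z(t)$ always has full column rank is open, by compactness of $[a,b]$. We show that its complement has measure zero.

No rank is lost while $W(t,a)=0$. Fix a nonzero value $\mathcal V$ of the range, of dimension $r$, and let $\mathcal I$ be the corresponding interval. By the choice of $\mathcal N$, the space $\mathcal V$ is not contained in $\operatorname{range}Z_a$. Hence $\mathcal L\triangleq\{c:Z_ac\in\mathcal V\}$ has dimension $r-1$.

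Suppose that $Z(t)c=0$ with $t\in\mathcal I$ and $c\ne0$. Then $c\in\mathcal L$, so $r\ge2$. Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. The linear map
$$P_{\mathcal V}G|_{\mathcal L}+\big(W(t,a)|_{\mathcal V}\big)^{-1}Z_a|_{\mathcal L}\;:\;\mathcal L\to\mathcal V$$
annihilates $c$, and so is not injective.

The noninjective maps from $\mathcal L$ to $\mathcal V$ form a finite union of manifolds of codimension at least two. The second summand above is locally Lipschitz in $t\in\mathcal I$. Thus $P_{\mathcal V}G|_{\mathcal L}$ lies in a fixed set of Hausdorff dimension at most $r(r-1)-1$, which has measure zero. The linear map $G\mapsto P_{\mathcal V}G|_{\mathcal L}$ is onto, so the corresponding matrices $G$ also form a null set. Taking the union over the finitely many $\mathcal V$ completes the proof. ∎

*Proof of Lemma 3.* A nonzero null vector of $W(b,a)$ cannot be a multiple of $\xi$, so it would give (16) with constant $\phi$. Hence $W(b,a)\succ0$.

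Suppose that two points $x_a,x_b$ of the open half-space cannot be joined within it. As $x$ ranges over all trajectories from $x_a$ to $x_b$, the functions $\xi^{\mathsf T}x(\cdot)$ form a nonempty affine subset of $C[a,b]$. This subset misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a nonzero finite measure $\mu\ge0$ such that $\int\xi^{\mathsf T}x\,d\mu\le0$ for all these trajectories.

Let $\bar\mu\triangleq\mu([a,b])$ and $\chi(t)\triangleq\mu((t,b])$. Then
$$\int\xi^{\mathsf T}x\,d\mu=\bar\mu\,\xi^{\mathsf T}x_a+\int_a^b\chi(t)\,\xi^{\mathsf T}F(t)u(t)\,dt. \tag{21}$$
The last integral is bounded above on the affine set $\{u:\int_a^bFu\,dt=x_b-x_a\}$. It must therefore vanish whenever $\int_a^bFu\,dt=0$. Consequently, $\chi\,\xi^{\mathsf T}F=\zeta^{\mathsf T}F$ almost everywhere, for some $\zeta\in\mathbb R^n$.

Write $\zeta=c\xi-\eta$ with $\eta\perp\xi$. If $\eta\ne0$, division by $\|\eta\|$ gives (16), because $\chi$ is nonincreasing. Hence $\eta=0$. Since $\xi^{\mathsf T}F\ne0$ on a set of positive measure, $c$ is a value of $\chi$, so $0\le c\le\bar\mu$. Now (21) equals
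$$(\bar\mu-c)\,\xi^{\mathsf T}x_a+c\,\xi^{\mathsf T}x_b>0,$$
which is a contradiction. ∎

*Proof of Lemma 4.* The function $k(t)\triangleq\xi^{\mathsf T}W(t,0)\xi$ is continuous and nondecreasing, with $k(0)=0$ and $k(T)=1$. Let $a_*$ be the last time at which $k=0$, and let $b_*$ be the first time at which $k=1$. Then $\xi^{\mathsf T}F=0$ almost everywhere outside $[a_*,b_*]$. Choose strictly monotone sequences $a_j\downarrow a_*$ and $b_j\uparrow b_*$ with $k(a_1)<k(b_1)$.

*i)* It suffices to show that some $[a_j,b_j]$ is $\xi$-free. Otherwise, each of these intervals carries a pair $(\eta_j,\phi_j)$ satisfying (16). Define $\theta_j=\operatorname{arccot}\phi_j$ on $[a_j,b_j]$, and extend it by $0$ on the left and by $\pi$ on the right. Then $\theta_j$ is nondecreasing, and
$$(\xi\cos\theta_j+\eta_j\sin\theta_j)^{\mathsf T}F=0$$
almost everywhere on $[0,a_*]\cup[a_j,b_j]\cup[b_*,T]$.

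By compactness and Helly's theorem, a subsequence satisfies $\eta_j\to\eta$ and $\theta_j\to\theta$ pointwise. The limit $\eta$ is a unit vector orthogonal to $\xi$. Thus $(\xi,\eta,\theta)$ is a monotone annihilator, contrary to the hypothesis.

*ii)* Suppose that no $[0,b_j]$ is $\xi$-free, and take pairs $(\eta_j,\phi_j)$ on these intervals. Consider the vectors $\eta$ for which, for some finite $c$,
$$\|F^{\mathsf T}\eta\|\le c\,\|F^{\mathsf T}\xi\|\quad\text{almost everywhere on }[0,b_1].$$
They form a subspace that contains every $\eta_j$. Since it is finite dimensional, one constant $c$ works for all its unit vectors.

It follows that $\phi_j\le c$ at almost every point of $[0,b_1]$ where $\xi^{\mathsf T}F\ne0$. These points have positive measure, so monotonicity also gives $\phi_j\le c$ on $[b_1,b_j]$. We may therefore replace $\phi_j$ by $\min\{\phi_j,c\}$ without affecting (16). The limiting argument in i) now produces an annihilator with $\theta(0)\ge\operatorname{arccot}c>0$. It is short, contrary to the hypothesis. ∎
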